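# A SHORT PROOF OF LAST-ITERATE CONVERGENCE FOR OPTIMISTIC GRADIENT DESCENT-ASCENT IN BEHAVIORAL FORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof that optimistic gradient descent-ascent (OGDA), run on counterfactual values at each information set, converges in the last iterate in all two-player zero-sum extensive-form games (EFGs) with perfect recall. The theorem is due to Anonymous (2026), whose proof tracks the discrepancy between these dynamics and their sequence-form counterpart. We instead bound one quantity, the quadratic variation of the counterfactual values. The key observation is that repeating a projected gradient step on a simplex never speeds up a rising coordinate. A scalar summation by parts then shows that an information set amplifies quadratic variation by at most a constant factor. The proof has three lemmas and one induction over the game tree, and it adds no assumption. The guarantee for the adaptive variant follows from the same estimates.

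## 1 INTRODUCTION

This paper shows that last-iterate convergence of OGDA in the behavioral form of EFGs has a short, elementary proof. In the *behavioral form*, each information set carries its own action distribution. Counterfactual regret minimization (CFR) assigns a separate learner to each distribution and guarantees that average play approaches equilibrium (Zinkevich et al., 2007). Anonymous (2026) proved that the played strategies themselves approach equilibrium when every learner runs OGDA with a small fixed step size.

The difficulty lies at information sets that a player avoids in equilibrium. The natural potential gives them weight zero, so its decrease does not control their movement. Their strategies nevertheless affect the values observed higher in the tree. The original proof handles this effect through an exact decomposition of the prediction error and several recursions over the tree.

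We prove the same theorem from two inequalities. Write $\mathcal V(v)$ and $\mathcal V(Z)$ for the quadratic variations of the counterfactual values and of the realization plans up to a given time. For step sizes $\eta\le1$, we show that, up to constants of the game,

$$\mathcal V(v)\lesssim 1+\mathcal V(Z),\qquad \mathcal V(Z)\lesssim 1+\eta^2\,\mathcal V(v).$$

For small $\eta$, both variations are therefore bounded, and convergence follows by a standard argument. Table 1 lists what this replaces.

Table 1: The two proofs of Theorem 6.1. Lemma numbers refer to Anonymous (2026).

| Task | Anonymous (2026) | This work |
|---|---|---|
| Prediction error | Exact decomposition through a lift operator (6.3, B.12, B.13) | Young's inequality |
| One information set | Proximal value and gap functions, with Danskin's theorem (B.8, B.16) | Summation by parts in one coordinate |
| Game tree | Separate recursions for values, plans, and lifts (B.5, B.6, B.10, B.13) | One induction |
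| Passage to the limit | Fixed-point argument and a second error analysis (B.7, B.11) | The descent inequality, reused |

## 2 RELATED LITERATURE

OGDA goes back to Popov (1980). Its regret is controlled by the variation of the utilities (Rakhlin & Sridharan, 2013; Syrgkanis et al., 2015), and Anagnostides et al. (2022) use this to bound the squared movement of the iterates. For EFGs, Wei et al. (2021) and Lee et al. (2021) prove last-iterate convergence of optimistic methods in sequence form. Zhang et al. (2025) obtain constant regret and best-iterate convergence for CFR with optimistic learners by weighting each information set with its equilibrium reach. They assume an equilibrium at which all these weights are positive. Sullins & Kash (2026) use the same condition for a variant of predictive regret matching.

The closest work is Anonymous (2026), which contains the only earlier proof of Theorem 6.1 that we know. We retain its strictly complementary comparator, its idea of propagating a local variation bound from the leaves upward, and its final change of comparator. Its local bound, Lemma B.16, also combines a monotonicity property with summation by parts, and our inequality (14) appears in the proof of its Lemma C.2. Our contributions are the coordinatewise argument behind Lemma 6.4 and the reduction to the two inequalities above. The coordinatewise argument is a discrete, one-sided form of the integration by parts behind the Gagliardo–Nirenberg inequality (Nirenberg, 1959). None of the results in this section is assumed below.

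## 3 PRELIMINARIES

**Extensive-form games.** Fix a finite two-player game with chance moves and perfect recall. Its terminal histories form the set $\mathcal Z$, and its payoffs satisfy $u_1=-u_2$. Player $i$ has information sets $\mathcal I_i$, and $\mathcal I:=\mathcal I_1\cup\mathcal I_2$. The actions at $I$ form the set $\mathcal A(I)$. We write $h\sqsubseteq z$ if $z$ extends the history $h$.

**Behavioral strategies and reach probabilities.** A *profile* $\pi=(\pi_1,\pi_2)$ assigns a point $\pi_I$ of the simplex $\Delta(\mathcal A(I))$ to each $I\in\mathcal I$. For $I\in\mathcal I_i$, the *own reach* $\rho^\pi(I)$ is the product of player $i$'s action probabilities on the way to $I$. It is well defined by perfect recall and depends only on $\pi_i$. The vector $\mathcal R(\pi)$ with coordinates $\mathcal R(\pi)_{Ia}:=\rho^\pi(I)\pi_I(a)$ consists of the two players' *realization plans*. Own reaches and the expected utilities $U_i(\pi)$ are affine in each player's plan.

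**Nash equilibrium.** For profiles $\sigma$ and $\pi$, define the gap

$$G(\sigma,\pi):=\sum_{i=1}^2\big[U_i(\sigma_i,\pi_{-i})-U_i(\pi)\big]=U_1(\sigma_1,\pi_2)-U_1(\pi_1,\sigma_2).$$

A profile $\pi$ lies in the set $\Pi^\star$ of Nash equilibria exactly when $G(\sigma,\pi)\le0$ for all $\sigma$. Since $G$ is antisymmetric, $G(\sigma,\cdot)\ge0$ for every $\sigma\in\Pi^\star$. We use two classical results.

- *Realization equivalence* (Kuhn, 1953; von Stengel, 1996). Under perfect recall, a player's realization plans form the convex hull of the plans of that player's pure strategies.
- *Strict complementarity* (Bohnenblust et al., 1950; Goldman & Tucker, 1956). Every finite zero-sum matrix game has a mixed equilibrium in which each player gives positive probability to every pure best response to the other's strategy.

**Counterfactual values.** Let $\rho^\pi_{-i,c}(h)$ be the product of the opponent and chance probabilities on the path to $h$. Let $\rho^\pi(h,z)$ be the product of all action probabilities from $h$ to $z$. For $I\in\mathcal I_i$, the counterfactual value vector and its mean are

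$$v_I(\pi)_a:=\sum_{h\in I}\rho^\pi_{-i,c}(h)\sum_{z\in\mathcal Z:\,ha\sqsubseteq z}\rho^\pi(ha,z)\,u_i(z),\qquad w_I(\pi):=\langle\pi_I,v_I(\pi)\rangle.\tag{1}$$

Each terminal history contributes at most once to $v_I$, so $\|v_I(\pi)\|\le L:=|\mathcal Z|\max_z|u_1(z)|$. Let $\mathcal C(Ia)$ be the set of information sets at which player $i$ can next move after playing $a$ at $I$. Grouping the terms of (1) by this next information set gives

$$v_I(\pi)_a=\ell_{Ia}(\pi)+\sum_{J\in\mathcal C(Ia)}w_J(\pi).\tag{2}$$

Here $\ell_{Ia}(\pi)$ sums $\rho^\pi_{-i,c}(z)u_i(z)$ over the terminal histories in which player $i$'s last move is $a$ at $I$. It is an affine function of the opponent's realization plan.

In the same way, $U_i(\pi)$ is the sum of $w_J(\pi)$ over player $i$'s first information sets, plus the contribution of the terminal histories in which $i$ never moves. Add to this equation the equations (2) for $I\in\mathcal I_i$, weighted by $\mathcal R(\sigma)_{Ia}$. On the right, the terminal contributions total $U_i(\sigma_i,\pi_{-i})$, and each $w_J(\pi)$ occurs once, with weight $\rho^\sigma(J)$. Rearranging and summing over $i$ gives the usual CFR decomposition

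$$G(\sigma,\pi)=\sum_{I\in\mathcal I}\rho^\sigma(I)\,\langle v_I(\pi),\sigma_I-\pi_I\rangle.\tag{3}$$

**Additional notation.** Norms are Euclidean, $\Pi_C$ is the Euclidean projection onto $C$, and $x_+$ is the coordinatewise positive part of $x$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends *only on the game*. The reach-weighted distance

$$D(\sigma,\pi):=\sum_{I\in\mathcal I}\rho^\sigma(I)\,\|\sigma_I-\pi_I\|^2$$

satisfies

$$\|\mathcal R(\sigma)-\mathcal R(\pi)\|^2\lesssim D(\sigma,\pi)\le\|\sigma-\pi\|^2\le2|\mathcal I|.\tag{4}$$

For the first inequality, write a coordinate of $\mathcal R(\pi)$ as a product of action probabilities. Replace its factors by those of $\sigma$ one at a time, starting at the root. The replacement at $I$ changes the product by at most $\rho^\sigma(I)\|\sigma_I-\pi_I\|\le\sqrt{D(\sigma,\pi)}$, which proves the claim.

## 4 ALGORITHM

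This section recalls Behavioral OGDA and defines the quantity that our proof controls.

**Optimistic updates.** Given $\eta>0$ and an arbitrary profile $\pi^0=\bar\pi^0$, write $v^t:=(v_I(\pi^t))_{I\in\mathcal I}$. For $t\ge1$ and all $I\in\mathcal I$, the algorithm sets

$$\boxed{\;\bar\pi^t_I=\Pi_{\Delta(\mathcal A(I))}\big[\bar\pi^{t-1}_I+\eta v^{t-1}_I\big],\qquad \pi^t_I=\Pi_{\Delta(\mathcal A(I))}\big[\bar\pi^{t}_I+\eta v^{t-1}_I\big].\;}\tag{5}$$

With the conventions $v^{-1}:=0$ and $\bar\pi^{-1}:=\pi^0$, these relations also hold at $t=0$. Projections are nonexpansive, so for all $t\ge0$,

$$\|\bar\pi^{t+1}_I-\pi^t_I\|\le\eta\|v^t_I-v^{t-1}_I\|,\qquad \|\pi^t_I-\bar\pi^t_I\|\le\|\bar\pi^t_I-\bar\pi^{t-1}_I\|\le\eta L.\tag{6}$$

**Quadratic variation.** For a sequence $f=(f^t)_{t\ge0}$ of scalars or vectors and $0\le T\le\infty$, let

$$\mathcal V_T(f):=\|f^0\|^2+\sum_{t=1}^T\|f^t-f^{t-1}\|^2.\tag{7}$$

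We apply this to $v^t$, to $w^t_I:=w_I(\pi^t)$, and to $Z^t:=\mathcal R(\pi^t)$. Note that $\mathcal V_T(v)=\sum_{t=0}^T\|v^t-v^{t-1}\|^2=\sum_I\mathcal V_T(v_I)$.

## 5 COMPARISON WITH THE ORIGINAL ANALYSIS

This section motivates the proof and is not used in it.

### 5.1 How the Error Bounds Differ

Both proofs start from a descent inequality for $D(\sigma,\bar\pi^t)$. Anonymous (2026) keeps its error term as a reach-weighted inner product and expands it over the tree. The expansion depends on $\sigma$, so it must be estimated again when the comparator changes. We bound the error by $\eta^2\|v^t-v^{t-1}\|^2$ at the outset. This bound is the same for all comparators, so it is enough to show that $\mathcal V_\infty(v)$ is finite.

### 5.2 Why Fourth Powers Suffice

The descent inequality gives no bound on the squared steps at an information set of weight zero. By (2), however, the parent of $I$ sees $I$ only through the scalar $w_I$. A gradient step of length $s$ changes $w_I$ by roughly $s^2/\eta$. To control the quadratic variation of $w_I$, we therefore need only the *fourth* powers of the steps.

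For a bounded function $x$, integration by parts bounds $\int\dot x^4$ by a multiple of $\int\ddot x^2$, up to boundary terms. In the interior of the simplex, the acceleration of the iterates is governed by $\eta(v^t_I-v^{t-1}_I)$, which is the quantity we want on the right. Hitting a face causes additional acceleration, but it never speeds up a rising coordinate. Since upward and downward movement balance on a simplex, this one-sided control is enough.

## 6 LAST-ITERATE CONVERGENCE

We state the theorem, derive it from three lemmas, and then treat the adaptive variant.

### 6.1 Main Theorem

**Theorem 6.1** (Last-iterate convergence; Anonymous, 2026)**.** *Every finite two-player zero-sum EFG with perfect recall has a constant $\eta_0>0$ with the following property. For any initial profile and any fixed $\eta\in(0,\eta_0]$, there is a point $Z^\star\in\mathcal R(\Pi^\star)$ such that the iterates (5) satisfy*

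$$\operatorname{dist}(\pi^t,\Pi^\star)\to0,\qquad\operatorname{dist}(\bar\pi^t,\Pi^\star)\to0,\qquad\mathcal R(\pi^t)\to Z^\star,\qquad\mathcal R(\bar\pi^t)\to Z^\star.$$

### 6.2 Proof of Theorem 6.1

The three lemmas are independent of one another and are proved in Appendix A. The first is the standard one-step inequality for OGDA, weighted by reach.

**Lemma 6.2** (Descent inequality)**.** *For all $\eta>0$, all profiles $\sigma$, and all $t\ge0$,*

$$2\eta\,G(\sigma,\pi^t)+\sum_I\rho^\sigma(I)\|\pi^t_I-\bar\pi^t_I\|^2\le D(\sigma,\bar\pi^t)-D(\sigma,\bar\pi^{t+1})+\eta^2\|v^t-v^{t-1}\|^2.$$

The second says that a player pays for entering an information set that a suitable equilibrium avoids.

**Lemma 6.3** (Reach bound)**.** *There is an equilibrium $\pi^{\mathrm{sc}}$ such that $\rho^\pi(I)\lesssim\rho^{\pi^{\mathrm{sc}}}(I)+G(\pi^{\mathrm{sc}},\pi)$ for all profiles $\pi$ and all $I\in\mathcal I$.*

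The third concerns a single simplex.

**Lemma 6.4** (Local variation bound)**.** *For all $\eta>0$, $I\in\mathcal I$, and $T\ge0$,*

$$\text{(a)}\quad\sum_{t=0}^T\|\bar\pi^{t+1}_I-\bar\pi^t_I\|^4\lesssim\eta^2\,\mathcal V_T(v_I),\qquad\qquad\text{(b)}\quad\mathcal V_T(w_I)\lesssim(1+\eta^2)\,\mathcal V_T(v_I).$$

*Proof of Theorem 6.1.* **Step 1: Realization plans control values.** Fix $\eta>0$ and a finite $T$. The term $\ell_{Ia}(\pi^t)$ in (2) is a fixed affine function of $Z^t$. Hence (2) and Lemma 6.4(b) give

$$\mathcal V_T(v_I)\lesssim1+\mathcal V_T(Z)+(1+\eta^2)\sum_{a\in\mathcal A(I)}\sum_{J\in\mathcal C(Ia)}\mathcal V_T(v_J).$$

The double sum is empty at a player's last information sets. Induction from these toward the root yields

$$\mathcal V_T(v)\lesssim(1+\eta^2)^{|\mathcal I|}\big(1+\mathcal V_T(Z)\big).\tag{8}$$

**Step 2: Values control realization plans.** Let $\eta\le1$, so that $\|\pi^t_I-\bar\pi^t_I\|^2\le\eta L^2$ by (6). Lemma 6.3 and $G(\pi^{\mathrm{sc}},\pi^t)\ge0$ give

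$$D(\pi^t,\bar\pi^t)\lesssim2\eta\,G(\pi^{\mathrm{sc}},\pi^t)+\sum_I\rho^{\pi^{\mathrm{sc}}}(I)\|\pi^t_I-\bar\pi^t_I\|^2.$$

Bound the right side by Lemma 6.2 and telescope. Since $0\le D\le2|\mathcal I|$,

$$\sum_{t=0}^TD(\pi^t,\bar\pi^t)\lesssim1+\eta^2\,\mathcal V_T(v).\tag{9}$$

For $t\ge1$, pass from $Z^t$ to $Z^{t-1}$ through $\mathcal R(\bar\pi^t)$. By (4) and (6),

$$\|Z^t-Z^{t-1}\|^2\lesssim\|Z^t-\mathcal R(\bar\pi^t)\|^2+\|\bar\pi^t-\pi^{t-1}\|^2\lesssim D(\pi^t,\bar\pi^t)+\eta^2\|v^{t-1}-v^{t-2}\|^2.\tag{10}$$

Summing (10) and using (9) gives $\mathcal V_T(Z)\lesssim1+\eta^2\mathcal V_T(v)$. Combined with (8), this shows that

$$\mathcal V_T(v)\le C\big(1+\eta^2\,\mathcal V_T(v)\big)$$

for a constant $C\ge1$ that depends only on the game. Set $\eta_0:=(2C)^{-1/2}$. For $\eta\le\eta_0$, we obtain $\mathcal V_T(v)\le2C$ for every finite $T$, and thus

$$\mathcal V_\infty(v)\le2C.\tag{11}$$

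**Step 3: Finite variation implies convergence.** This step uses only $\eta>0$ and $\mathcal V_\infty(v)<\infty$. Lemma 6.4(a) gives $\bar\pi^{t+1}-\bar\pi^t\to0$, and then (6) gives $\pi^t-\bar\pi^t\to0$. The two sequences therefore have the same accumulation points. Let $\pi^\star$ be any one of them.

For each fixed $\sigma$, the right side of Lemma 6.2 tends to zero, because $D(\sigma,\cdot)$ is uniformly continuous. Hence $G(\sigma,\pi^\star)\le0$ for all $\sigma$, that is, $\pi^\star\in\Pi^\star$. Since the set of profiles is compact, both distances to $\Pi^\star$ tend to zero.

Finally, take $\sigma=\pi^\star$ in Lemma 6.2. The left side is now nonnegative, so for every $s\ge0$,

$$\limsup_{t\to\infty}D(\pi^\star,\bar\pi^t)\le D(\pi^\star,\bar\pi^s)+\eta^2\sum_{t\ge s}\|v^t-v^{t-1}\|^2.$$

Letting $s\to\infty$ along a subsequence with $\bar\pi^s\to\pi^\star$ shows that $D(\pi^\star,\bar\pi^t)\to0$. By (4), $\mathcal R(\bar\pi^t)\to Z^\star:=\mathcal R(\pi^\star)$. Since $\pi^t-\bar\pi^t\to0$, (4) also gives $\mathcal R(\pi^t)\to Z^\star$. □

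### 6.3 Adaptive Behavioral OGDA

Anonymous (2026) also gives a variant that does not need to know $\eta_0$. After iteration $T$ of a run of (5), it computes

$$S_T:=\sum_{t=0}^{T-1}\sum_I\Big[\eta^2\langle v^t_I,\pi^t_I-\bar\pi^t_I\rangle^2+\|\bar\pi^{t+1}_I-\pi^t_I\|^2\Big],\qquad W_T:=\sum_{t=0}^{T-1}\|Z^t-\mathcal R(\bar\pi^t)\|^2,$$

and tests whether

$$\max\{S_T/\eta,\;11L\eta\,W_T\}\le5|\mathcal I|.\tag{12}$$

If (12) holds, it outputs $(\pi^T,\bar\pi^T)$ and continues. Otherwise, it outputs $(\pi^{T-1},\pi^{T-1})$ and begins a new run from $\pi^{T-1}$ with step size $\eta/2$.

**Theorem 6.5** (Adaptive variant; Anonymous, 2026, Theorem 6.4)**.** *From any initial profile and any positive initial step size, the test (12) fails only finitely often, and the two output sequences satisfy the conclusions of Theorem 6.1.*

Appendix B derives this from the estimates above.

## 7 CONCLUSION

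We have reduced last-iterate convergence of Behavioral OGDA to a bound on the quadratic variation of the counterfactual values. A fourth-power estimate on each simplex supplies the control that the potential lacks at unreached information sets. As in the original proof, the threshold depends on a strictly complementary equilibrium, and we have not optimized its value. The argument gives no last-iterate rate. It also leaves open whether the threshold can be chosen from the tree and the payoff range alone.

## REFERENCES

Ioannis Anagnostides, Ioannis Panageas, Gabriele Farina, and Tuomas Sandholm. On last-iterate convergence beyond zero-sum games. In *ICML*, 2022.

Anonymous. Last-iterate convergence of optimistic gradient descent-ascent in behavioral form for extensive-form games. Under review at ICLR 2027, 2026.

H. F. Bohnenblust, S. Karlin, and L. S. Shapley. Solutions of discrete, two-person games. In *Contributions to the Theory of Games I*. Princeton University Press, 1950.

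A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, pp. 53–97. Princeton University Press, 1956.

Harold W. Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*. Princeton University Press, 1953.

Chung-Wei Lee, Christian Kroer, and Haipeng Luo. Last-iterate convergence in extensive-form games. In *NeurIPS*, 2021.

Louis Nirenberg. On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, 13:115–162, 1959.

L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes*, 28:845–848, 1980.

Alexander Rakhlin and Karthik Sridharan. Optimization, learning, and games with predictable sequences. In *NeurIPS*, 2013.

Michael Sullins and Ian A. Kash. IR-PRM+ with previous-utility prediction: Constant regret and best-iterate convergence. *arXiv preprint arXiv:2610.19016*, 2026.

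Vasilis Syrgkanis, Alekh Agarwal, Haipeng Luo, and Robert E. Schapire. Fast convergence of regularized learning in games. In *NeurIPS*, 2015.

Bernhard von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14(2):220–246, 1996.

Chen-Yu Wei, Chung-Wei Lee, Mengxiao Zhang, and Haipeng Luo. Linear last-iterate convergence in constrained saddle-point optimization. In *ICLR*, 2021.

Brian Hu Zhang, Ioannis Anagnostides, and Tuomas Sandholm. Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games. *arXiv preprint arXiv:2510.04407*, 2025. Revised February 2026.

Martin Zinkevich, Michael Johanson, Michael Bowling, and Carmelo Piccione. Regret minimization in games with incomplete information. In *NeurIPS*, 2007.

## A PROOFS FOR THEOREM 6.1

We use the optimality condition for a projection onto a simplex $\Delta$. If $y=\Pi_\Delta[x+c]$ and $z\in\Delta$, then

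$$2\langle c,z-y\rangle\le2\langle y-x,z-y\rangle=\|z-x\|^2-\|z-y\|^2-\|y-x\|^2.\tag{13}$$

### A.1 Proof of Lemma 6.2

Fix $I$ and omit it from the notation. Two applications of (13) and one of Young's inequality give

$$\begin{aligned}
2\eta\langle v^t,\sigma-\bar\pi^{t+1}\rangle&\le\|\sigma-\bar\pi^t\|^2-\|\sigma-\bar\pi^{t+1}\|^2-\|\bar\pi^{t+1}-\bar\pi^t\|^2,\\
2\eta\langle v^{t-1},\bar\pi^{t+1}-\pi^t\rangle&\le\|\bar\pi^{t+1}-\bar\pi^t\|^2-\|\bar\pi^{t+1}-\pi^t\|^2-\|\pi^t-\bar\pi^t\|^2,\\
2\eta\langle v^t-v^{t-1},\bar\pi^{t+1}-\pi^t\rangle&\le\eta^2\|v^t-v^{t-1}\|^2+\|\bar\pi^{t+1}-\pi^t\|^2.
\end{aligned}$$

Their sum is

$$2\eta\langle v^t,\sigma-\pi^t\rangle+\|\pi^t-\bar\pi^t\|^2\le\|\sigma-\bar\pi^t\|^2-\|\sigma-\bar\pi^{t+1}\|^2+\eta^2\|v^t-v^{t-1}\|^2.$$

Multiply by $\rho^\sigma(I)\in[0,1]$, sum over $I$, and apply (3). □

### A.2 Proof of Lemma 6.3

Take a strictly complementary mixed equilibrium of the matrix game whose rows and columns are the pure strategies. By realization equivalence, there is a behavioral equilibrium $\pi^{\mathrm{sc}}$ whose realization plans are the corresponding averages of pure plans. Define

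$$g_i(\pi_i):=U_i(\pi^{\mathrm{sc}})-U_i(\pi_i,\pi^{\mathrm{sc}}_{-i})\ge0,$$

so that $G(\pi^{\mathrm{sc}},\pi)=g_1(\pi_1)+g_2(\pi_2)$.

Let $I\in\mathcal I_i$, and let $\pi_i$ be a pure strategy with $\rho^{\pi_i}(I)=1$. If $g_i(\pi_i)=0$, then $\pi_i$ is a best response. It therefore has positive probability in the mixed equilibrium, and $\rho^{\pi^{\mathrm{sc}}}(I)>0$. Thus $\rho^{\pi^{\mathrm{sc}}}(I)+g_i(\pi_i)>0$ in all cases. There are finitely many such pairs $(I,\pi_i)$, so some constant $\kappa>0$ satisfies

$$\rho^{\pi_i}(I)\le\kappa\big(\rho^{\pi^{\mathrm{sc}}}(I)+g_i(\pi_i)\big)$$

for both players, all $I\in\mathcal I_i$, and all pure $\pi_i$. Both sides are affine in the realization plan of $\pi_i$, so the inequality extends to all behavioral strategies. Since $g_i(\pi_i)\le G(\pi^{\mathrm{sc}},\pi)$, the lemma follows. □

### A.3 Proof of Lemma 6.4

Fix $I$ and omit it from the notation. Put $m:=|\mathcal A(I)|$ and $\varepsilon_t:=\|v^t-v^{t-1}\|$, so that $\mathcal V_T(v)=\sum_{t=0}^T\varepsilon_t^2$.

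**Rising coordinates do not speed up.** Fix $t\ge0$ and write $(r,q,p):=(\bar\pi^{t-1},\bar\pi^t,\pi^t)$. Projection onto a simplex subtracts a common scalar from all coordinates and takes positive parts. By (5), there are therefore scalars $\lambda$ and $\mu$ such that, with $c:=\eta v^{t-1}-\lambda\mathbf 1$,

$$q=(r+c)_+,\qquad p=(q+c-\mu\mathbf 1)_+.$$

We have $(q+c)_+\ge2q-r$ coordinatewise. Indeed, $c_a=q_a-r_a$ if $q_a>0$, and $2q_a-r_a\le0$ otherwise. The coordinates of $(q+c)_+$ thus sum to at least one. This forces $\mu\ge0$, since otherwise those of $p$ would sum to more than one. As $q,r\ge0$, we conclude that

$$(p-q)_+=(c-\mu\mathbf 1)_+\le c_+=(q-r)_+.$$

**Part (a).** Fix an action $a$. Let $s_t=s_t(a):=(\bar\pi^{t+1}(a)-\bar\pi^t(a))_+$ and $y_t:=1-\bar\pi^t(a)\in[0,1]$, and note that $s_{-1}=0$. By (6) and the preceding paragraph,

$$s_t\le\big(\pi^t(a)-\bar\pi^t(a)\big)_++\eta\varepsilon_t\le s_{t-1}+\eta\varepsilon_t\qquad(t\ge0).$$

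Convexity of the cube on $[0,\infty)$ gives $s_t^3-s_{t-1}^3\le3s_t^2(s_t-s_{t-1})\le3\eta s_t^2\varepsilon_t$. Moreover, $s_t=y_t-y_{t+1}$ whenever $s_t>0$. Summation by parts now yields

$$\sum_{t=0}^Ts_t^4=\sum_{t=0}^Ts_t^3(y_t-y_{t+1})=\sum_{t=0}^Ty_t\big(s_t^3-s_{t-1}^3\big)-y_{T+1}s_T^3\le3\eta\sum_{t=0}^Ts_t^2\varepsilon_t.$$

By Cauchy–Schwarz, $\sum_{t=0}^Ts_t^4\le9\eta^2\mathcal V_T(v)$. The coordinates of $\bar\pi^{t+1}-\bar\pi^t$ sum to zero, so $\|\bar\pi^{t+1}-\bar\pi^t\|\le2\sum_as_t(a)$. Consequently,

$$\sum_{t=0}^T\|\bar\pi^{t+1}-\bar\pi^t\|^4\le16m^3\sum_a\sum_{t=0}^Ts_t(a)^4\le144\,m^4\eta^2\,\mathcal V_T(v).$$

**Part (b).** For all $t\ge0$,

$$0\le\eta\langle v^{t-1},\pi^t-\bar\pi^t\rangle\le\langle\bar\pi^t-\bar\pi^{t-1},\pi^t-\bar\pi^t\rangle\le\|\bar\pi^t-\bar\pi^{t-1}\|^2.\tag{14}$$

The first inequality is (13) for $y=\pi^t$ and $z=\bar\pi^t$. The second is (13) for $y=\bar\pi^t$ and $z=\pi^t$. The third follows from (6). For $t\ge1$, write

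$$w^t-w^{t-1}=\langle v^t-v^{t-1},\pi^t\rangle+\langle v^{t-1},\bar\pi^t-\pi^{t-1}\rangle+\langle v^{t-1},\pi^t-\bar\pi^t\rangle.$$

By $\|\pi^t\|\le1$, (6), and (14),

$$|w^t-w^{t-1}|\le\varepsilon_t+\eta L\,\varepsilon_{t-1}+\eta^{-1}\|\bar\pi^t-\bar\pi^{t-1}\|^2.$$

Also, $|w^0|\le\varepsilon_0$. Squaring, summing, and applying part (a) gives

$$\mathcal V_T(w)\le3\big(1+\eta^2L^2+144m^4\big)\,\mathcal V_T(v).\qquad\square$$

## B PROOF OF THEOREM 6.5

If $L=0$, the iterates are constant, the test always holds, and every profile is an equilibrium. Assume $L>0$.

Consider the iterates (5) with $\eta\le\eta_0$ and any initial profile. By (4), (9), and (11), $W_T\lesssim1$. By (14),

$$\eta\,|\langle v^t_I,\pi^t_I-\bar\pi^t_I\rangle|\le\sqrt2\,\eta\|v^t_I-v^{t-1}_I\|+\|\bar\pi^t_I-\bar\pi^{t-1}_I\|^2.$$

Hence (6), Lemma 6.4(a), and (11) give $S_T\lesssim\eta^2\mathcal V_\infty(v)\lesssim\eta^2$. The left side of (12) is therefore $\lesssim\eta$, uniformly in $T$ and in the initial profile. The test cannot fail once $\eta$ is below a positive constant of the game, so there is a last run.

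In the last run, whatever its step size, (12) keeps $S_T$ and $W_T$ bounded. The first inequality of (10), which holds for every $\eta>0$, then gives $\mathcal V_\infty(Z)<\infty$. By (8), $\mathcal V_\infty(v)<\infty$, and Step 3 of Section 6.2 gives the stated limits for this run. The earlier runs contribute only finitely many outputs. □
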